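# WHEN MULTILAYER NETWORKS WITH VECTOR-VALUED UNITS APPROXIMATE EVERY FUNCTION THEY INTERPOLATE AT TWO POINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-polynomiality of a scalar activation function decides universal approximation when weights and thresholds are free. We study networks, with skip connections, assembled from a finite set of operations on an $n$-dimensional space. Thresholds may be absent, weights may be tied, and the operations may have symmetries. Such networks need not be universal, and the problem is to find their closure. We ask when, for every choice of inputs, the closure consists of all continuous functions that can be matched by a network at each pair of points.

For continuous operations of polynomial growth, this holds at a fixed depth if and only if there is no *factor* (a quotient of two ideals of an invariant subspace) on which all the operations are polynomial. Depth $3n^2+2n$ then suffices. For locally Lipschitz operations, it holds at unrestricted depth if and only if no factor is linear or holomorphic. Under the same regularity assumptions, we obtain necessary and sufficient conditions for the universality of equivariant networks, for every compact group.

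**Keywords:** Multilayer networks, Vector-valued activations, Role of threshold, Equivariance, Stone–Weierstrass theorem.

## 1 Background

Leshno, Lin, Pinkus and Schocken (1992) set out to describe the closure of the set of functions that feedforward networks compute. For continuous activations their answer is the following.

**Leshno–Lin–Pinkus–Schocken Theorem:** *Let $\sigma:R\to R$ be continuous. The functions $\sigma(\mathbf w\cdot\mathbf x+\theta)$ span a dense subspace of $C(R^r)$, for uniform convergence on compact sets, exactly when $\sigma$ is not a polynomial.*

They also observed that the conclusion can fail without $\theta$, since sine units then produce only odd functions. This is the simplest case of a situation that is now common. Units process vectors, weights are shared, and thresholds are excluded because they would break a symmetry. The network then inherits relations between its values at two inputs, such as $f(-x)=-f(x)$. Equivariance, homogeneity and causality are all relations of this kind. One wants to know whether they are the only obstacle to approximation.

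For real functions under multiplication or the lattice operations they are (Stone (1948), Kakutani (1941)). For a general scalar nonlinearity there is a classical result in the presence of thresholds.

**de Leeuw–Katznelson Theorem (1963):** *Let a closed subspace of $C(X,R)$, $X$ compact, contain the constants and separate points. If it is stable under composition with one continuous non-affine function, then it is all of $C(X,R)$.*

Briem (2001) studied scalar spaces without constants, and Sternfeld and Weit (1989) studied a vector-valued density problem of this type. In dimension two a new obstacle appears.

**Voigtlaender Theorem (2023):** *Complex-valued networks with thresholds, a continuous activation and a fixed number $L\ge2$ of hidden layers are universal exactly when the activation is not holomorphic, not antiholomorphic, and not a polynomial in $z,\bar z$.*

Kratsios et al. (2026) proved that a definable architecture satisfying a parallelization condition is universal exactly when it has a non-affine nonlinearity. Universality under symmetry has been established for particular architectures, for example by Yarotsky (2022) and Dym and Maron (2021). The closest work on closures is that of Pacini et al. (2025). They describe the closure of sufficiently deep networks by a separation relation, for finite groups, permutation representations, invariant thresholds and entrywise activations.

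Here the operations are arbitrary, apart from a growth or Lipschitz assumption. We give necessary and sufficient conditions for two-point relations to describe the closure.

## 2 Networks with vector-valued units

Each unit takes values in a Euclidean space $E$ of dimension $n\ge1$. An architecture is a finite set $\mathcal S$ of continuous *operations* $\sigma:E^k\to E$, where $k\ge1$ may depend on $\sigma$.

Let $X$ be a compact metric space and let $V_0\subseteq C(X,E)$ be a linear subspace, the *inputs*. Put

$$V_{j+1}=V_j+\operatorname{span}\{\sigma(v_1,\dots,v_k):\sigma\in\mathcal S,\ v_i\in V_j\},\qquad V=V_\infty=\bigcup_jV_j. \tag{1}$$

Thus $V_L$ consists of the functions computed with $L$ hidden layers of any width. Scalar weights are free, and a unit may read all earlier layers.

Everything else must be supplied through $\mathcal S$ and counts toward the depth. A permitted threshold is a constant operation, and a permitted weight matrix is a linear operation. Gates, pooling, tensor products and attention are operations with several arguments.

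The usual inputs are the coordinate maps of a compact set $X\subset E^r$. One may also take $X=K\times\{1,\dots,s\}$ and let $V_0$ be spanned by the features that another network computes at $s$ sites. The operations then act site by site.

## 3 Definitions

**Definition 1:** An *algebra* is a real vector space $U$ with a map $U^k\to U$, again written $\sigma$, for each $\sigma\in\mathcal S$. A *subalgebra* is a linear subspace closed under these maps. A *homomorphism* is a linear map commuting with them.

The spaces $E$, $E^N$ and $V$ are algebras.

**Definition 2:** A linear subspace $I\subseteq U$ is an *ideal* if $\sigma(a+h)-\sigma(a)\in I$ for all $\sigma$, $a\in U^k$ and $h\in I^k$.

The quotient $U/I$ is then an algebra. Sums and intersections of ideals are ideals. So are their preimages under homomorphisms and their images under surjective homomorphisms.

**Definition 3:** A *factor* of $\mathcal S$ is a space $I/J$, where $J\subsetneq I$ are ideals of a subalgebra $U\subseteq E$, together with the maps

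$$\sigma_a:(I/J)^k\to I/J,\qquad \sigma_a(h)=\sigma(a+h)-\sigma(a)\pmod J,\qquad \sigma\in\mathcal S,\ a\in U^k.$$

The factor is *linear*, or *polynomial*, if all these maps are. It is *holomorphic* if one complex structure on $I/J$ makes all of them holomorphic.

**Definition 4:** Let $\widehat V$ be the space of all $f\in C(X,E)$ such that, for every $x,y\in X$, some $v\in V$ agrees with $f$ at $x$ and $y$. We say that $\mathcal S$ has the *two-point property at depth* $L\le\infty$ if the uniform closure $\overline{V_L}$ equals $\widehat V$ for every $X$ and every $V_0$.

The inclusion $\overline{V_L}\subseteq\widehat V$ always holds, because subspaces of $E^2$ are closed.

**Definition 5:** A map $F$ has *polynomial growth* if $|F(a)|\le C(1+|a|)^p$ for some $C$ and $p$.

## 4 Results

**Theorem 1:** *Let the operations in $\mathcal S$ be continuous and of polynomial growth. Then $\mathcal S$ has the two-point property at some finite depth if and only if no factor is polynomial. In that case it has the property at depth $3n^2+2n$.*

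**Theorem 2:** *Let the operations in $\mathcal S$ be locally Lipschitz, with arbitrary growth. Then $\mathcal S$ has the two-point property at depth $\infty$ if and only if no factor is linear or holomorphic.*

For the usual inputs, the conclusion says that a continuous map $E^r\to E$ can be approximated on all compact sets precisely when it preserves every subalgebra of $E\times E$.

The condition on factors can often be checked from a single operation.

**Proposition 3:** *Suppose that $\mathcal S$ contains a bounded map $E\to E$ which is injective near the origin. Then $\mathcal S$ has the two-point property at depth $\infty$, whatever its other continuous operations are. If they have polynomial growth, it has the property at depth $3n^2+2n$.*

The normalization $v\mapsto v/\sqrt{\varepsilon+|v|^2}$, $\varepsilon>0$, is such a map.

Now let $G$ be a compact group of linear maps of $E$ commuting with all the operations. Call $\mathcal S$ *$G$-universal at depth $L$* if, for every $r$, networks of depth $L$ with the usual inputs approximate every continuous $G$-equivariant map $E^r\to E$ on compact sets.

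**Proposition 4:** *Consider the following conditions.*

*(i) Every subalgebra of $E$ is the fixed space of a subgroup of $G$.*

*(ii) No subalgebra of $E$ has an ideal other than $0$ and itself.*

*(iii) Every isomorphism between subalgebras of $E$ is the restriction of an element of $G$.*

*Continuous operations of polynomial growth are $G$-universal at some finite depth if and only if (i)–(iii) hold and there is no nonzero subalgebra on which they are all polynomial. Depth $3n^2+2n$ then suffices.*

*Locally Lipschitz operations are $G$-universal at depth $\infty$ if and only if (i)–(iii) hold and there is no nonzero subalgebra on which they are all affine, or all holomorphic for one complex structure.*

## 5 Discussion and Conclusion

Theorem 1 shows that non-polynomiality remains the deciding condition when thresholds and free weight matrices are given up. It must, however, be tested on factors. Take $E=R^2$, all thresholds, and $\sigma(s,t)=(\sin s,\,t\cos s)$. The only subalgebra is $E$, and $\sigma$ is neither polynomial nor holomorphic. Yet the ideal $0\times R$ is a linear factor, and every network is affine in $t$.

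As an illustration of Proposition 4, take $E=R^3$ and $G=SO(3)$, with the operations $u\times v$ and $v/\sqrt{1+|v|^2}$. The subalgebras are $0$, the lines and $R^3$, and none has a proper nonzero ideal. Their isomorphisms preserve lengths and cross products, so they extend to rotations. Hence 33 hidden layers approximate every continuous rotation-equivariant map of any number of vectors. The cross product alone fails at every depth, because it vanishes on lines.

The depth in Theorem 1 does not depend on the inputs, the target or the accuracy. It must depend on $n$. Let $\mathcal S$ consist of entrywise $\tanh$ and the cyclic shift of $R^n$, so that Proposition 3 applies. If $X$ is a point and $V_0$ is the first coordinate axis, then $n-1$ layers are needed to reach $\widehat V=R^n$.

We do not claim that $3n^2+2n$ is optimal, and we give no bound on the width. The proofs use skip connections. We do not know whether continuity alone suffices in Theorem 2.

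## 6 Proofs

**Definition 6:** A nonzero finite-dimensional algebra is *monolithic* if it has only one minimal nonzero ideal. This ideal, its *monolith*, is contained in every nonzero ideal.

An *expression of depth $D$* is a formula built from variables in $D$ rounds, as in (1). It can be evaluated in any algebra. Variables that are assigned fixed values are called *parameters*.

### Proof of Theorems 1 and 2

The two theorems share Steps 1–6. Steps 7 and 8 complete them separately.

**Step 1.** *The conditions on factors are necessary.*

Let $I/J$ be a factor, with ambient subalgebra $U$, and fix $e\in I\setminus J$.

Suppose the factor is linear. Let $X$ have four points, and put

$$V_0=\{(a,\ a+h,\ a+h',\ a+h+h'+j):a\in U,\ h,h'\in I,\ j\in J\}.$$

This is a subalgebra, so $V=V_0$. It contains $0$, $(0,e,0,e)$ and $(0,0,e,e)$. Hence $(0,0,0,e)\in\widehat V\setminus V$.

Suppose the factor is holomorphic. Let $X$ be the closed unit disc. Let $V_0$ consist of the continuous $v:X\to U$ such that $v-v(0)$ takes values in $I$ and, modulo $J$, is holomorphic in the open disc. This is a closed subalgebra. Choose a real-linear lifting $I/J\to I$ whose range contains $e$. The lifts of complex affine functions lie in $V_0$ and match $|\zeta|^2e$ at any two points. But $|\zeta|^2e\notin V_0$.

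Suppose the factor is polynomial and the operations have growth of order $p\ge1$. Every $\sigma_a$ then has degree at most $p$. Take $X=[0,1]$ and $V_0=\operatorname{span}\{e,xe\}$. By induction, each $v\in V_L$ takes values in $U$, and $v-v(0)$ takes values in $I$ and is, modulo $J$, a polynomial of degree at most $p^L$. This persists in $\overline{V_L}$, whereas $\widehat V$ contains $g(x)e$ for every continuous $g$. ∎

For sufficiency, *case A* will mean the setting of Theorem 1 with no polynomial factor and $L=3n^2+2n$. *Case B* will mean the setting of Theorem 2 with no linear or holomorphic factor and $L=\infty$. By Liouville's theorem, case A also excludes linear and holomorphic factors.

For ideals $I,J$ of an algebra $U$, let $[I,J]$ be the set of all second differences

$$\sigma(a+h+h')-\sigma(a+h)-\sigma(a+h')+\sigma(a),\qquad a\in U^k,\ h\in I^k,\ h'\in J^k.$$

Clearly $[I,J]\subseteq I\cap J$.

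**Step 2.** *Let $U$ be a subalgebra of $E^N$.*

*(a) If $J\subsetneq I$ are ideals of $U$ with no ideal strictly between them, then $I/J$, with its maps $\sigma_a$, is isomorphic to a factor.*

*(b) If $I,J,K$ are ideals of $U$ and $[I,J]\subseteq K$, then $I\cap J\subseteq K$.*

(a) Let $H_i$ be the ideal of elements whose first $i$ coordinates vanish. Take the first $i$ with $I\cap H_i\subseteq J$, and put $I'=I\cap H_{i-1}$ and $J'=J\cap H_{i-1}$. Then $I'+J=I$, so $I/J\cong I'/J'$.

The $i$-th coordinate map $P$ sends $U$ onto a subalgebra of $E$. Its kernel on $I'$ lies in $J'$, so $I'/J'\cong P(I')/P(J')$. These isomorphisms carry $\sigma_a$ to $\sigma_{Pa}$.

(b) On $(I\cap J)/(I\cap J\cap K)$ all the $\sigma_a$ are additive and continuous, hence linear. If this quotient were nonzero, we could apply (a) to an ideal in $I\cap J$ minimal over $I\cap J\cap K$, and obtain a linear factor. ∎

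For $x=(x_1,\dots,x_N)\in X^N$, write $v(x)=(v(x_1),\dots,v(x_N))$ and $V(x)=\{v(x):v\in V\}$. This is a subalgebra of $E^N$.

**Step 3.** *(a) If $f\in\widehat V$, then $f(x)\in V(x)$ for all $N$ and all $x\in X^N$.*

*(b) For each $N$ there is a constant $C_N$ with the following property. Let $I,J$ be ideals of a subalgebra $U\subseteq E^N$, and let $u\in U$ be orthogonal to $I\cap J$. Then $u=u_1+u_2$ with $u_1\perp I$, $u_2\perp J$ and $|u_1|,|u_2|\le C_N|u|$.*

(a) A second difference in $[K,I+J]$ is the sum of one in $[K,I]$ and one in $[K,J]$. Step 2(b) therefore gives $K\cap(I+J)=(K\cap I)+(K\cap J)$. So the ideals of $V(x)$ form a distributive lattice.

Let $K_i$ be the kernel of the $i$-th coordinate on $V(x)$, and choose $a_i\in V(x)$ with $i$-th coordinate $f(x_i)$. The two-point condition gives $a_i-a_j\in K_i+K_j$. Suppose that $a\in V(x)$ satisfies $a-a_i\in K_i$ for all $i<j$. Then

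$$a-a_j\in\bigcap_{i<j}(K_i+K_j)=\Big(\bigcap_{i<j}K_i\Big)+K_j.$$

We can thus correct the $j$-th coordinate of $a$ without changing the earlier ones. Induction proves (a).

(b) Otherwise there are triples $(U_t,I_t,J_t)$, $t=1,2,\dots$, whose best constants tend to infinity. Pass to a subsequence along which $U_t$, $I_t$, $J_t$ and $I_t\cap J_t$ have constant dimensions and converge to subspaces $U,I,J,K$. By continuity, $U$ is a subalgebra, $I,J,K$ are ideals of it, and $[I,J]\subseteq K\subseteq I\cap J$. Step 2(b) gives $K=I\cap J$.

Let $P_t,Q_t$ be the orthogonal projections onto $U_t\cap I_t^\perp$ and $U_t\cap J_t^\perp$. The range of $P_t+Q_t$ is $U_t\cap(I_t\cap J_t)^\perp$. Since $K=I\cap J$, these operators converge to an operator of the same rank. Their pseudoinverses $R_t$ are therefore bounded. The decomposition $u=P_tR_tu+Q_tR_tu$ gives a contradiction. ∎

We now attach a rank to each functional supported on finitely many points. Let $\widetilde V$ be the space of bounded Borel functions $f:X\to E$ with $f(x)\in V(x)$ for every finite tuple $x$. It contains $\widehat V$.

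For $z=(x,u)$, where $x\in X^N$, $u\in E^N$ and $|u|\le1$, put $\ell_z(f)=\langle u,f(x)\rangle$. Let $K_z$ be the largest ideal of $V$ contained in $\ker\ell_z$. It is the preimage of the largest ideal $J_z$ of $V(x)$ orthogonal to $u$. Set

$$U_z=V/K_z=V(x)/J_z,\qquad \operatorname{rank}z=\dim U_z.$$

The quotient map extends to $\pi_z:\widetilde V\to U_z$, by $\pi_zf=f(x)+J_z$. It respects pointwise limits, and $\ell_z$ factors through it. Define

$$Z_{N,d}=\{z:\operatorname{rank}z\le d\},\qquad p_{N,d}(f)=\sup_{z\in Z_{N,d}}|\ell_z(f)|.$$

Padding $u$ with zeros shows that $p_{N,d}$ is nondecreasing in $N$. Also $p_{N,0}=0$, and $p_{1,n}$ is the uniform norm.

Fix a dense sequence $(g_j)$ in $V_{2n}$. For a $d$-tuple of indices $\beta$, let $O_\beta$ be the set of $z\in Z_{N,d}$ at which $\pi_zg_{\beta_1},\dots,\pi_zg_{\beta_d}$ are linearly independent.

**Step 4.** *Let $1\le d\le n$.*

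*(a) $Z_{N,d}$ is compact and $O_\beta$ is relatively open. For $v\in V$, the coordinates of $\pi_zv$ in the basis $\pi_zg_\beta$ are Borel functions on $O_\beta$.*

*(b) For $z,z'\in Z_{N,d}$, the spaces $V_{2n}$ and $V$ have the same image in $U_z\times U_{z'}$. In particular, the sets $O_\beta$ cover the points of rank $d$.*

*(c) If $z\in Z_{N,d}$ has rank $d$ and $U_z$ is not monolithic, then $|\ell_z|\le2C_N\,p_{N,d-1}$ on $\widetilde V$.*

(a) The relation $v\in K_z$ is closed in $(z,v)$. Indeed, let $z_t=(x_t,u_t)\to z=(x,u)$ and $v_t\to v$, with $v_t\in K_{z_t}$. Along a subsequence, $V(x_t)$ tends to a subalgebra containing $V(x)$, and $J_{z_t}$ tends to an ideal $J$ of that subalgebra. Then $J\cap V(x)$ is an ideal of $V(x)$ which is orthogonal to $u$ and contains $v(x)$. So $v\in K_z$.

By compactness of the sphere of coefficients, linear dependence of given elements of $V$ modulo $K_z$ is a closed condition on $z$. This proves the first two assertions. The coordinate map $O_\beta\to R^d$ has a closed graph, so it is Borel.

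(b) The images of $V_0,V_1,\dots$ increase in a space of dimension at most $2n$. By (1), they remain constant once two consecutive ones agree.

(c) Two distinct minimal ideals of $U_z$ lift to ideals $I,J\supsetneq J_z$ with $I\cap J=J_z$. Project $u$ onto $V(x)$ and apply Step 3(b). Both points $(x,u_i/C_N)$ have rank less than $d$. ∎

For the next step, fix a monolithic $U=U_z$ of dimension $d$, with monolith $I$. By Step 2(a), $I$ is isomorphic to a factor.

An *admissible limit* is a locally uniform limit of a sequence of maps. In case A we require in addition that the sequence obey a common polynomial bound. Let $\mathcal P_D$ be the smallest class of maps $U^d\to U$ which is closed under admissible limits and contains all expressions of depth $D$ with parameters in $U$. Passing to limits in one argument at a time shows that $\mathcal P_D$ is a linear space and that each $\sigma$ maps $\mathcal P_D^k$ into $\mathcal P_{D+1}$.

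**Step 5.** *Let $\lambda_1,\dots,\lambda_d\in U^*$ and $e\in I$. In case A there is a continuous non-polynomial $\rho:R\to R$ of polynomial growth such that*

$$\rho(\lambda_1v_1)\cdots\rho(\lambda_dv_d)\,e\in\mathcal P_{3d^2}.$$

*In case B, $(\lambda_1v_1)\cdots(\lambda_dv_d)\,e\in\mathcal P_D$ for some $D$.*

For a smooth compactly supported probability density $\varphi$ on $U^k$, put $\sigma^\varphi(a)=\int\sigma(a+y)\varphi(y)\,dy$. Let $\mathcal M$ be the unital associative algebra generated by all the partial Jacobians $\partial_i\sigma^\varphi(a)\in\operatorname{End}(U)$.

Ideals are invariant under $\mathcal M$. Conversely, a subspace invariant under these Jacobians is an ideal: integrate along segments, and let $\varphi$ shrink to the origin. One shrinking sequence of densities is enough for this converse. In particular, $\mathcal M$ acts irreducibly on $I$.

The commutant of this action is a real division algebra. If it were larger than $R$, it would contain a complex structure. The maps $h\mapsto\sigma^\varphi(a+h)-\sigma^\varphi(a)$ on $I^k$ would then be holomorphic, and so would their limits $\sigma_a$. This is excluded. By Jacobson's density theorem, $\mathcal M|_I=\operatorname{End}(I)$.

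Let $\mathcal R$ be the set of members of $\mathcal M$ with range in $I$. Since $I$ is not linear, some map

$$u\mapsto\partial_i\partial_j\sigma^\varphi(a)[u,h],\qquad h\in I,$$

is nonzero on $I$. It belongs to $\mathcal M$, being a derivative of the $\mathcal M$-valued function $\partial_i\sigma^\varphi$. Its values lie in $I$, being derivatives of the $I$-valued function $\partial_j\sigma^\varphi(\cdot)h$. So it belongs to $\mathcal R$.

The common kernel of $\mathcal R$ is $\mathcal M$-invariant and does not contain $I$. It is therefore zero. Composing members of $\mathcal R$ with rank-one maps of $I$, we conclude that

$$\operatorname{Hom}(U,I)\subseteq\mathcal M.$$

Riemann sums and difference quotients show that each $\partial_i\sigma^\varphi(a)$ maps $\mathcal P_D$ into $\mathcal P_{D+1}$. In case A these limits are admissible because the derivatives of $\sigma^\varphi$ have polynomial growth. As $\dim\mathcal M\le d^2$, words of length at most $d^2-1$ span $\mathcal M$. Hence $\mathcal M\mathcal P_D\subseteq\mathcal P_{D+d^2-1}$.

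Say that a scalar function $s$ on $U^d$ has *depth $D$* if $s\,e'\in\mathcal P_D$ for all $e'\in I$. Each $\lambda_iv_i$ has depth $d^2-1$. Consider the functions

$$\rho(t)=\alpha(\sigma(a+th)),\qquad \alpha\in U^*,\ a\in U^k,\ h\in I^k.$$

If $s$ has depth $D$, then $\rho(ws+\theta)$ has depth $D+d^2$ for all real $w,\theta$.

Suppose that $\rho$ is not a polynomial of degree less than $q$. Some mollification $\tilde\rho$ then has $\tilde\rho^{(q)}(\theta)\ne0$ at some $\theta$. Differentiating $\tilde\rho(ws+\theta)$ $q$ times at $w=0$ shows that $s^q$ has depth $D+d^2$. By polarization, so does any product of $q$ functions of depth $D$.

In case B some $\rho$ is not affine, and we use $q=2$ repeatedly. In case A some $\rho$ is not a polynomial. Otherwise the growth bound would make every $\sigma_a$ a polynomial of bounded degree on all lines, and hence a polynomial. The functions $\rho(\lambda_iv_i)$ have depth $2d^2-1$, and we use $q=d$. ∎

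**Step 6.** *Sufficiency in both theorems follows from the next statement.*

**Localization.** *Let $1\le d\le n$ and $Z=Z_{N,d}$, and let $Z'$ be its set of points of rank $d$. Let $\nu$ be a finite positive Borel measure on $Z$ with $\int\ell_z(v)\,d\nu=0$ for all $v\in V_L$. Then there are a Borel map $\kappa$ from $Z'$ to a Polish space and a countable set $\mathcal W\subset\widetilde V$ such that:*

*(L1) if $U_z$ is monolithic and $\kappa(z')=\kappa(z)$, then $K_{z'}=K_z$;*

*(L2) $\int_{Z'}a(\kappa(z))\,\ell_z(w)\,d\nu=0$ for all $w\in\mathcal W$ and all bounded Borel functions $a$;*

*(L3) if $z\in Z'$ and $U_z$ is monolithic, then the span of $\pi_z\mathcal W$ contains its monolith.*

We prove the following by induction on $d\le n$, for all $N$ at once: a linear functional $\Lambda$ on $\widehat V$ which vanishes on $V_L$ and is bounded by a multiple of $p_{N,d}$ is zero. The case $d=0$ is trivial. The case $d=n$, $N=1$ gives $\overline{V_L}=\widehat V$ by the Hahn–Banach theorem.

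Let $d\ge1$. The Hahn–Banach and Riesz theorems give a finite measure $\nu$ on the compact set $Z$ with $\Lambda(f)=\int\ell_z(f)\,d\nu$. Using the symmetry $u\mapsto-u$, we may take $\nu$ positive.

Disintegrate $\nu|_{Z'}$ into probability measures $\nu_\tau$ on the fibres $\kappa^{-1}(\tau)$, and put $\bar\ell_\tau=\int\ell_z\,d\nu_\tau$. By (L2), $\bar\ell_\tau$ vanishes on $\mathcal W$ for almost every $\tau$. Fix such a $\tau$.

If no $U_z$ in the fibre is monolithic, Step 4(c) gives $|\bar\ell_\tau|\le2C_N\,p_{N,d-1}$.

Otherwise take $z$ in the fibre with $U_z$ monolithic, and let $I$ be its monolith. By (L1), every $\ell_{z'}$ in the fibre factors through $\pi_z$ on $V$. It does so on $\widetilde V$ as well, since members of $\widetilde V$ agree with members of $V$ on finite sets. We may thus regard these functionals as a bounded subset of the $d$-dimensional space $U_z^*$.

In finite dimensions a barycentre lies in the convex hull. By Carathéodory's theorem, $\bar\ell_\tau$ is a convex combination $\sum_{i=0}^dt_i\ell_{z_i}$. Concatenating the $z_i$, with weights $t_i$, gives $\bar\ell_\tau=\ell_{z''}$ for a point $z''$ built on $N(d+1)$ points of $X$. By (L3), this functional vanishes on the ideal $V\cap\pi_z^{-1}(I)$, whose codimension in $V$ is less than $d$. Hence $|\bar\ell_\tau|\le p_{N(d+1),d-1}$.

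Points of $Z\setminus Z'$ already have rank less than $d$. Integrating these bounds, we find that $\Lambda$ is bounded by a multiple of $p_{N(d+1),d-1}$. So $\Lambda=0$ by induction. ∎

**Step 7.** *Localization holds in case A.*

On $O_\beta$, let $c_j^\beta(z)\in R^d$ be the coordinate row of $\pi_zg_j$. Enumerate the tuples $\beta$, and put $\kappa(z)=(\beta,(c_j^\beta(z))_j)$ for the first $\beta$ with $z\in O_\beta$. If $\kappa(z)=\kappa(z')$, then by Step 4(b) the image of $V$ in $U_z\times U_{z'}$ is the graph of a linear bijection. This gives (L1).

Write tuples of functions as columns. Fix $\beta$ and an expression $T$ of depth $3n^2$, with $d$ free variables and parameters in $V_{2n}$. Fix also a real Schwartz function $\psi$ on the $d\times d$ matrices whose Fourier transform has compact support in the invertible matrices. Put

$$w=\int T(\Theta g_\beta)\,\psi(\Theta)\,d\Theta. \tag{2}$$

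Let $g$ be the column $(g_1,\dots,g_s)$, and let $a$ be a real test function on the $s\times d$ matrices. Define a real Schwartz function $\phi$ on $R^{d\times d}\times R^{d\times s}$ by

$$\hat\phi(Y,Y')=\hat\psi(Y)\,a\big((Y^{-1}Y')^{\mathsf T}\big),$$

and put

$$w_a=\iint T(\Theta g_\beta+\Theta'g)\,\phi(\Theta,\Theta')\,d\Theta\,d\Theta'.$$

The function $T(\Theta g_\beta+\Theta'g)$ belongs to $V_L$. It depends continuously on $(\Theta,\Theta')$ and has polynomial growth in the uniform norm. Hence $w_a\in\overline{V_L}$, and likewise $w\in\overline{V_L}$. We compute $\pi_zw_a$.

If $z\in Z\setminus O_\beta$, then $\gamma^{\mathsf T}\pi_zg_\beta=0$ for some nonzero $\gamma\in R^d$. Thus $\pi_zT(\Theta g_\beta+\Theta'g)$ is unchanged when a matrix $q\gamma^{\mathsf T}$, $q\in R^d$, is added to $\Theta$. The integral of $\phi$ over each coset of this subspace is zero, because $\hat\phi$ vanishes on its orthogonal complement $\{Y\gamma=0\}$. So $\pi_zw_a=0$, and likewise $\pi_zw=0$.

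If $z\in O_\beta$, then $\pi_zg=c\,\pi_zg_\beta$, where $c$ has rows $c_1^\beta(z),\dots,c_s^\beta(z)$. Now $\pi_zT(\Theta g_\beta+\Theta'g)$ depends only on $\Theta+\Theta'c$. The image of the density $\phi$ under $(\Theta,\Theta')\mapsto\Theta+\Theta'c$ has Fourier transform

$$\hat\phi(Y,Yc^{\mathsf T})=a(c)\,\hat\psi(Y).$$

Therefore $\pi_zw_a=a(c)\,\pi_zw$.

Since $\int\ell_z(w_a)\,d\nu=0$, we obtain

$$\int_{O_\beta}a\big(c_1^\beta(z),\dots,c_s^\beta(z)\big)\,\ell_z(w)\,d\nu=0$$

for all $s$ and $a$. So the image of the signed measure $\ell_z(w)\,d\nu$ under $(c_j^\beta)_j$ is zero. On $O_\beta$ the map $\kappa$ is a Borel function of $(c_j^\beta)_j$, and off $O_\beta$ we have $\ell_z(w)=0$. Thus (L2) holds for every function (2). Let $\mathcal W$ be a countable dense subset of the set of all these functions.

To prove (L3), let $z\in O_\beta$ with $U_z$ monolithic, and let $\alpha\in U_z^*$ vanish on $\pi_z\mathcal W$. Put $b=\pi_zg_\beta$. Parameters in $V_{2n}$ realize all constants in $U_z$. By dominated convergence,

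$$\int\alpha(F(\Theta b))\,\psi(\Theta)\,d\Theta=0$$

for every $F\in\mathcal P_{3d^2}$ and every $\psi$ as above. Apply Step 5 with $(\lambda_i)$ dual to $b$ and with $e$ in the monolith. This gives

$$\alpha(e)\int\prod_i\rho(\Theta_{ii})\,\psi(\Theta)\,d\Theta=0. \tag{3}$$

Since $\rho$ is not a polynomial, its distributional Fourier transform is not supported at the origin. So there is a real Schwartz function $\psi_1$ with $\int\rho\psi_1\ne0$ and with $\hat\psi_1$ compactly supported away from $0$. Choose a real Schwartz function $\psi_0$ of integral $1$, with $\hat\psi_0$ supported close to $0$, and set

$$\psi(\Theta)=\prod_i\psi_1(\Theta_{ii})\prod_{i\ne j}\psi_0(\Theta_{ij}).$$

If the support of $\hat\psi_0$ is small enough, the support of $\hat\psi$ consists of strictly diagonally dominant matrices, which are invertible. The integral in (3) equals $(\int\rho\psi_1)^d\ne0$. Hence $\alpha(e)=0$. This proves (L3), and with it Theorem 1. ∎

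For polynomial operations the functions (2) all vanish, so case B needs a different argument.

**Step 8.** *Localization holds in case B.*

Let $W$ be the smallest class of functions containing $V$ and closed under pointwise limits of uniformly bounded sequences. It is a subalgebra of $\widetilde V$ and is complete in the uniform norm. By dominated convergence, $\int\ell_z(w)\,d\nu=0$ for $w\in W$. The coordinates in Step 4(a) remain Borel for $w\in W$.

*Smoothing.* Let $\theta_1,\theta_2,\dots$ be independent random variables with a common smooth density supported in $[-1,1]$. To a sequence $(w_j)$ in $W$ containing all the $g_j$, associate the random function

$$\sum_j2^{-j}\theta_j\,\frac{w_j}{1+\|w_j\|}. \tag{4}$$

Its image in $V(x)$, for $x\in X$, has a smooth compactly supported density, because finitely many $g_j$ span that space. The same holds for its image in $U_z$, $z\in Z$.

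We *smooth* an expression by adding independent copies of (4) to its free variables and taking the expectation. The result maps tuples from $W$ into $W$. On each of the finite-dimensional spaces just mentioned, it induces an ordinary mollification.

*The map $\kappa$.* Let $\xi$ be (4) for the sequence $(g_j)$. For $\varepsilon\in\{1,\frac12,\frac13,\dots\}$, let $\sigma^\varepsilon$ be $\sigma$ smoothed with $\varepsilon\xi$. For $v\in V^k$, define $m=m(\sigma,i,\varepsilon,v)$ on $W$ by the pointwise limit

$$my=\lim_{t\to0}\frac{\sigma^\varepsilon(v_1,\dots,v_i+ty,\dots,v_k)-\sigma^\varepsilon(v)}{t}.$$

Since $\sigma$ is locally Lipschitz, the quotients are uniformly bounded for $|t|\le1$. So $m$ is a linear map $W\to W$. Moreover $|(my)(x)|\le C|y(x)|$ for all $x\in X$, with $C$ independent of $x$ and $y$.

On $U_z$, the map $m$ induces an operator $m^z$, which is a partial Jacobian of a mollification of $\sigma$ at $\pi_zv$. For $z=(x,u)$, it is a quotient of an operator of norm at most $C$ on $V(x)$. The corresponding statement holds for products of such maps. Thus the trace of any fixed product is a bounded Borel function on $Z'$.

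Restrict $v$ to a countable dense set, and let $\mathcal M_0$ be the countable set of all finite products of the resulting maps, including the identity. Put

$$\kappa(z)=(\operatorname{tr}m^z)_{m\in\mathcal M_0}.$$

This takes values in a compact product of intervals.

*Proof of (L1).* Let $U_z$ have monolith $I$, and let $\kappa(z')=\kappa(z)$. By continuity in $v$, we have $\operatorname{tr}m^z=\operatorname{tr}m^{z'}$ throughout the unital algebra generated by all the maps $m(\sigma,i,\varepsilon,v)$.

Suppose that $K_{z'}\not\subseteq K_z$. Then the nonzero ideal $\pi_zK_{z'}$ contains $I$. Since $I$ is not linear, some mollified operation fails to be affine on a coset of $I^k$. So there are $\sigma,i,\varepsilon,v$ and $h\in K_{z'}^k$ such that

$$q=m(\sigma,i,\varepsilon,v+h)-m(\sigma,i,\varepsilon,v)$$

satisfies $q^ze\ne0$ for some $e\in I$. On the other hand, $q^{z'}=0$.

As shown in Step 5, the algebra acts irreducibly on $I$, so it contains an $m$ with $m^zq^ze=e$. Then $(mq)^z$ is not nilpotent, and one of its powers has nonzero trace. The same power vanishes at $z'$, a contradiction. Hence $K_{z'}\subseteq K_z$. Both have codimension $d$, so they are equal.

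*Proof of (L2).* Let $(w_j)$ enumerate the functions $mg_i$, $m\in\mathcal M_0$, and let $W_0$ be their linear span. Let $T$ be an expression with $d$ free variables, rational coefficients, and parameters among the $g_j$. Let $\widetilde T$ be its smoothing with (4) for this sequence $(w_j)$. For $y_1,\dots,y_d\in W_0$, put

$$A_T(y_1,\dots,y_d)=\sum_{\omega\in S_d}\operatorname{sgn}(\omega)\,\frac{\partial^d}{\partial s_1\cdots\partial s_d}\,\widetilde T\big(s_1y_{\omega(1)},\dots,s_dy_{\omega(d)}\big)\Big|_{s=0}.$$

This map is multilinear and alternating. Its values lie in $W$. Indeed, when the $y_i$ are among the $w_j$, each shift translates one of the independent variables $\theta$, and the derivatives can be moved onto their densities. The general case follows by multilinearity.

The same formula defines an alternating map $A_T^z$ on $U_z^d$, with $\pi_zA_T(y)=A_T^z(\pi_zy)$. It is zero when $\operatorname{rank}z<d$. When the rank is $d$, it is a determinant times a fixed vector, so

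$$\sum_{i=1}^d\pi_zA_T(y_1,\dots,my_i,\dots,y_d)=(\operatorname{tr}m^z)\,\pi_zA_T(y),\qquad m\in\mathcal M_0.$$

Consequently the span of the functions $z\mapsto\ell_z(A_T(y))$, $y\in W_0^d$, is stable under multiplication by each coordinate of $\kappa$. All members of this span integrate to zero over $Z'$. Polynomials are dense in the continuous functions on the compact product of intervals, so the image of $\ell_z(A_T(y))\,d\nu$ under $\kappa$ is zero. This is (L2) for the countable set $\mathcal W=\{A_T(g_\beta)\}_{T,\beta}$.

*Proof of (L3).* Let $z\in O_\beta$ with $U_z$ monolithic, let $(\lambda_i)$ be dual to $\pi_zg_\beta$, and let $e$ lie in the monolith. The $\pi_zg_j$ are dense in $U_z$. By Step 5, our expressions $T$ therefore approximate $F=(\lambda_1v_1)\cdots(\lambda_dv_d)e$ locally uniformly on $U_z^d$.

After the fixed mollification, their derivatives converge too. Mollification does not change the mixed derivative of the multilinear map $F$. Hence $\pi_zA_T(g_\beta)\to e$. This proves (L3), and with it Theorem 2. ∎

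**Remark 1.** Steps 2 and 3(a) adapt standard arguments of universal algebra; see Baker and Pixley (1975) and Freese and McKenzie (1987). They yield only finite interpolation. The passage to uniform approximation is made in Steps 3(b)–8.

**Remark 2.** Obtaining powers by mollifying and differentiating in the weight, as in Step 5, is the method of Leshno et al. (1992). The use of annihilating measures in Stone–Weierstrass problems goes back to de Branges (1959). Step 7 rests on the classical Fourier slice identity, applied to ridge functions of several variables in the sense of Lin and Pinkus (1993). The absorption of traces by alternating maps in Step 8 is borrowed from the theory of polynomial identities (Razmyslov (1974)).

### Proof of Proposition 3

Let $\sigma$ be the bounded map and let $I/J$ be a factor. The map $\sigma_0$ is bounded and vanishes at $0$. If it were a polynomial, it would be zero. Then $\sigma-\sigma(0)$ would map a neighbourhood of $0$ in $I$ continuously and injectively into $J$. Since $\dim J<\dim I$, this contradicts invariance of domain. So Theorem 1 applies when all the operations have polynomial growth.

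In general, apply this conclusion to the architecture $\{\sigma\}$ with the whole of $V$ as inputs. Since $V$ is closed under $\sigma$, we get $\overline V=\widehat V$. ∎

### Proof of Proposition 4

*Sufficiency.* By (ii), the factors are the nonzero subalgebras themselves. So Theorem 1 or Theorem 2 applies, and it remains to show that every continuous equivariant $f$ lies in $\widehat V$.

Fix $x,y\in X$. The subalgebra $Q=V(x,y)$ of $E^2$ contains the pairs of corresponding coordinates of $x$ and $y$. Let $U,U'$ be its two projections. The sets $I=\{u:(u,0)\in Q\}$ and $I'=\{u':(0,u')\in Q\}$ are ideals of $U$ and $U'$, and $Q$ induces an isomorphism $U/I\cong U'/I'$. By (ii), either $Q=U\times U'$ or $Q$ is the graph of an isomorphism. By (i) and (iii), $(f(x),f(y))\in Q$ in both cases.

*Necessity.* Limits of networks preserve subalgebras, respect congruence modulo their ideals, and commute with their isomorphisms. They are affine, or holomorphic, on any subalgebra on which the operations are. At a fixed depth, they are polynomial on any subalgebra on which the operations are. By universality, every continuous equivariant map has the relevant properties.

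Let $U$ be a subalgebra, let $b$ be a tuple spanning it, and let $F\supseteq U$ be the fixed space of the stabilizer of $b$. For any continuous $\psi:F\to F$, the rule

$$(gb,gy)\mapsto g\psi(y),\qquad g\in G,\ y\in F,$$

is well defined and continuous on a closed invariant set. Extend it by Tietze's theorem and average over $G$. This gives a continuous equivariant $f$ with $f(b,y)=\psi(y)$ for $y\in F$.

Constant maps $\psi$ show that $F=U$, which is (i). Arbitrary maps $\psi$ then give (ii) and exclude the affine, holomorphic or polynomial case, as required.

Finally, let $S:U\to U'$ be an isomorphism. We may assume $U\ne0$ and $b_1\ne0$. If $Sb$ were not in the orbit of $b$, there would be a continuous invariant function $\chi$ with $\chi(b)=1$ and $\chi(Sb)=0$. The equivariant map $x\mapsto\chi(x)x_1$ would then fail to commute with $S$. Hence $Sb=gb$ for some $g\in G$, which is (iii). ∎
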